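# Sign reversal and sign-robust covariate adjustment for cluster-randomized experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary and count outcomes from cluster-randomized experiments are routinely analyzed by logistic or Poisson generalized estimating equations (GEE) with an exchangeable working correlation and individual-level covariates. We show that this analysis can converge to an effect of the wrong sign, even when clusters have equal size, everyone is enrolled, and the risk difference is the same at every covariate value. Exact formulas for the limit show that the reversal occurs when the design effect exceeds an explicit threshold. With a weak covariate and very large clusters, the limit is close to minus the true effect. We then determine which working models always preserve the sign of a monotone effect, allowing treatment to affect the number of individuals sampled. Among GEEs that specify a positive within-cluster covariance pair by pair, the only ones that do so combine an exchangeable correlation with the variance-stabilizing link. No regular random-intercept likelihood for binary or count outcomes does so: each can find an effect when treatment changes only the sample size.

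## 1 Introduction

When treatment is randomized to villages, clinics or schools, outcomes within a cluster are correlated. The customary analysis is a regression that models this correlation and adjusts for prognostic covariates, fitted by GEE (Liang and Zeger, 1986) or as a generalized linear mixed model (Breslow and Clayton, 1993). For binary outcomes, GEE is usually fitted with an exchangeable working correlation and either the logit link or the log link (Zou and Donner, 2013).

Wang, Park, Small and Li (2024a) asked when such analyses remain valid under misspecification. For GEE with a canonical link, they proved that g-computation is consistent if the mean model is correct, the working correlation is independence, the link is the identity with constant variance, or all covariates are measured at the cluster level. They noted that logistic GEE with an exchangeable correlation and individual-level covariates has no such guarantee, and they left its target undetermined. One might expect it to estimate some reweighted average of individual effects, and therefore at least to point in the right direction.

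In this article we first show that it need not. With clusters of size $n$ and working correlation $\rho$, Poisson GEE estimates a constant additive effect $\Delta$ as

$$
\Delta^*=\Delta\,\frac{1-DH}{1+DK},\qquad D=\frac{n\rho}{1-\rho},\tag{1}
$$

where $H,K\ge0$ measure how much the fitted variances differ within a cluster. Logistic GEE obeys a similar formula. The reversal occurs at ordinary parameter values. Suppose treatment lowers the risks in two equal subgroups from 7% and 22% to 3% and 18%, and $\rho=0.05$. Logistic GEE then indicates harm once clusters have more than about 200 members, and at $n=950$ its odds ratio is 1.35. Adding treatment-by-covariate interactions does not in general remove the problem.

Second, we characterize the working models that always preserve the sign. For each of the usual variance functions, exactly one link and one form of positive pairwise covariance do so. For the Bernoulli variance these are the arcsine link and the exchangeable correlation, and no pairwise covariance with positive correlation works with the logit link. We also show that likelihood methods for discrete outcomes fail under the sampling assumption of Wang et al. (2024a), whatever the random-intercept distribution.

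Earlier robustness theorems give sufficient conditions that exclude the case studied here (Wang et al., 2021, 2024a, 2024b). Augmented estimators restore consistency, but do not describe what the conventional estimator targets (Stephens et al., 2012; Li et al., 2025). Under informative cluster size, exchangeable GEE is known to reweight clusters (Wang et al., 2022; Kahan et al., 2023; Lee et al., 2026). Those weights are positive, and they are constant when sizes are equal. Negative weights are known in designs where treatment varies within a cluster over time (de Chaisemartin and D'Haultfœuille, 2020; Kenny et al., 2022), whereas here treatment is constant within clusters. The bias found by Pepe and Anderson (1994) requires an outcome to depend on other members' covariates, which our reversal does not. We use the familiar split of GEE into between-cluster and within-cluster comparisons (Mancl and Leroux, 1996; Neuhaus and Kalbfleisch, 1998). Our criterion adapts the no-sign-reversal property from the instrumental variable literature (Small et al., 2017). To our knowledge, the reversal and the characterizations are new.

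Section 2 gives the framework. Section 3 establishes the reversal, and Section 4 characterizes sign-robust working models. Section 5 gives a numerical illustration and Section 6 concludes. Regularity conditions and proofs are in the Supplementary Material.

## 2 Notation, estimands, and assumptions

A generic cluster has $N$ individuals with baseline covariate vectors $L=(L_1,\dots,L_N)$ and potential outcomes $Y_j(0),Y_j(1)$. Its treatment is $A\in\{0,1\}$. Under treatment $a$, a sample of $M(a)\ge1$ individuals is observed.

**Assumption 1 (Super-population).** The $m$ clusters are independent and identically distributed. The size $N$ and the covariates are bounded, and the outcomes have finite second moments.

**Assumption 2 (Cluster randomization).** Treatments are assigned independently of each other and of all cluster variables, with $\mathrm{pr}(A=a)=\pi_a\in(0,1)$.

**Assumption 3 (Arm-specific random sampling).** The sample size $M(a)$ is independent of $\{N,L,Y(a)\}$. Given these variables and $M(a)$, the sample is a uniformly chosen subset of size $M(a)$.

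These correspond to Assumptions 1, 2 and 4 of Wang et al. (2024a). We call a trial *ideal of size* $n$ if $M(0)=M(1)=N=n$ for a constant $n\ge2$.

We label the members of each cluster in uniformly random order. Given $A=a$ and $M(a)=n$, the observed data are then distributed as $\{L_j,Y_j(a)\}_{j\le n}$. The cluster-average treatment effect is

$$
\Delta=E\{Y_1(1)-Y_1(0)\}.
$$

All our counterexamples have constant $N$, so they apply equally to the individual-average effect.

Each working model has linear predictor $\eta_j=\alpha_A+\beta^\top L_j$, treatment coefficient $\beta_A=\alpha_1-\alpha_0$, and possibly dispersion or association parameters $\gamma$. Its estimating function has the form

$$
\psi=\{(1-A)u,\ Au,\ r^\top\}^\top .
$$

Here $u$ is the estimating function for the intercept, written $u_n$ for a sample of size $n$, and $r$ collects those for $(\beta,\gamma)$. Both depend on $A$ only through the linear predictors and the observed sample.

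A *root* is a solution $\theta=(\alpha_0,\alpha_1,\beta,\gamma)$ of $E\psi=0$. It is *nonsingular* if the derivative of $E\psi$ there is invertible. As $m\to\infty$, estimates that remain in a compact set approach the roots in that set (van der Vaart, 1998, Chapter 5). If they converge to a nonsingular root with $\beta_A\ne0$, the sandwich Wald test rejects in the direction of $\beta_A$ with probability tending to one.

For an increasing inverse link $h$, the g-computation estimator at a root converges to

$$
\Delta^*=Eh(\alpha_1+\beta^\top L_1)-Eh(\alpha_0+\beta^\top L_1).
$$

This has the sign of $\beta_A$, so our conclusions about signs also apply to risk ratios and odds ratios.

**Definition 1.** The effect is *monotone* if $Y_j(1)\ge Y_j(0)$ for all $j$ almost surely, or $Y_j(1)\le Y_j(0)$ for all $j$ almost surely. A method is *sign-robust* if $\operatorname{sign}\beta_A=\operatorname{sign}\Delta$ at every root, in every trial that satisfies Assumptions 1–3 and has a monotone effect.

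The definition includes the sharp null $Y(1)=Y(0)$, where it requires $\beta_A=0$. It asks much less than consistency for $\Delta$.

## 3 Sign reversal under an exchangeable working correlation

### 3.1 The estimand of GEE

Let $U_j=(1-A,A,L_j^\top)^\top$, and let $V$ be the working covariance matrix of a sample. The GEE estimating function is $\sum_jU_jh'(\eta_j)[V^{-1}\{Y-h(\eta)\}]_j$. Hence

$$
u=\sum_jw_j\{Y_j-h(\eta_j)\},\qquad w=V^{-1}h'(\eta).\tag{2}
$$

Write $v(\eta_j)=\sigma_j^2$ for the working variance and $e_j=\{Y_j-h(\eta_j)\}/\sigma_j$ for the Pearson residual. The exchangeable structure sets $V_{jl}=\rho\sigma_j\sigma_l$ for $j\ne l$. The correlation $\rho$ and the dispersion $\phi>0$ are estimated from the usual moment functions $\sum_j(e_j^2-\phi)$ and $\sum_{j\ne l}(e_je_l-\phi\rho)$.

In this section the link is canonical, so that $v=h'$, and the trial is ideal of size $n$. An overbar denotes an average within the cluster. With $D=n\rho/(1-\rho)>-1$, inverting the exchangeable matrix shows that the roots solve

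$$
E\left[\overline{U\sigma e}+D\left(\overline{U\sigma e}-\overline{U\sigma}\;\bar e\right)\right]=0,\qquad \phi=Ee_1^2,\qquad \phi\rho=Ee_1e_2 .\tag{3}
$$

The quantity $1+D$ is the design effect $1+(n-1)\rho$ divided by $1-\rho$.

Let $\sigma_{aj}$ be the fitted standard deviation of individual $j$ under treatment $a$, and define

$$
\omega_{aj}=1+D\left(1-\frac{\bar\sigma_a}{\sigma_{aj}}\right),
$$

$$
H_a=\frac{n-1}{2n}E\frac{(\sigma_{aj}-\sigma_{al})^2}{\sigma_{aj}\sigma_{al}},\qquad
K_a=\frac{n-1}{2n}\,\frac{E(\sigma_{aj}-\sigma_{al})^2}{E\sigma_{aj}^2}\qquad(j\ne l).
$$

We omit the subscript $a$ when these do not depend on it, as is always the case for the log link.

A *two-group trial* is an ideal trial with $L_j\in\{0,1\}$ in which every cluster has a fraction $q_x>0$ of members with $L_j=x$. For such trials, the second subscript of $\sigma$ and $\omega$ denotes the group. We put $p_{ax}=E\{Y_j(a)\mid L_j=x\}$ and $\Delta_x=p_{1x}-p_{0x}$.

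**Theorem 1.** *The following identities hold at every root, whether or not the mean model is correct.*

*(a) For the log link and any covariates,*

$$
\Delta^*=\frac{E[\omega_j\{Y_j(1)-Y_j(0)\}]}{1+DK},\qquad E\omega_j=1-DH,\qquad 1+DK>0 .
$$

*In particular, (1) holds if $E\{Y_j(1)-Y_j(0)\mid L\}=\Delta$.*

*(b) For the logit link in a two-group trial, let $W_x=q_x(\pi_1\omega_{0x}+\pi_0\omega_{1x})$. Then*

$$
2J\sinh(\beta_A/2)=W_0\Delta_0+W_1\Delta_1,\qquad W_0+W_1=1-D(\pi_1H_0+\pi_0H_1),
$$

*where*

$$
J=\bar\sigma_0\bar\sigma_1+(1+D)q_0q_1(\sigma_{01}-\sigma_{00})(\sigma_{11}-\sigma_{10}).
$$

*If the four fitted risks are at most $1/2$, then $J>0$.*

An individual's weight $\omega_j$ is negative when $\sigma_j<\bar\sigma D/(1+D)$. When $DH>1$, even the *average* weight is negative, and a constant effect is reversed.

Equation (3) explains why. Although $A$ is constant within a cluster, $A\sigma_j$ is not, so GEE handles treatment as a within-cluster covariate. For large $D$ it estimates the effect from the within-cluster slope of $e_j$ on $\sigma_j$, and it nearly discards the difference in mean residuals between arms. A constant effect adds $\Delta/\sigma_j$ to $e_j$. The slope of this quantity on $\sigma_j$ has the sign of $-\Delta$.

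If the fitted variances within an arm differ by a factor of at most $R$ and $K>0$, the definitions give $R^{-1}\le H/K\le R$. The multiplier in (1) tends to $-H/K$ as $D\to\infty$, and this limit is close to $-1$ for a weak covariate. A weaker covariate thus postpones the reversal to larger clusters without making it small.

**Remark 1.** The identity in Theorem 1(b) is algebraic. It holds for the estimates from any data set with a two-group layout, with $p_{ax}$ the sample proportions and $\pi_a$ the fraction of clusters in arm $a$.

### 3.2 Reversal in large clusters

The quantities $D$ and $H$ depend on the fitted parameters. The next theorem derives the reversal from conditions on the data-generating law.

**Theorem 2.** *Fix $b>0$ and a compact set $\Theta$ of regression coefficients. Consider ideal trials with*

$$
\|L_j\|\le1/b,\qquad EY_j(a)^2\le1/b,\qquad \operatorname{cov}\{Y_j(a),Y_l(a)\mid L\}\ge b\quad(j\ne l).\tag{4}
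$$

*There is an $n_0$ such that, for $n\ge n_0$, every root with regression coefficients in $\Theta$ has $\Delta^*\Delta<0$ in each of the following cases.*

*(a) The link is log, $E\{Y_j(1)-Y_j(0)\mid L\}=\Delta\ne0$, and the covariates vary and are prognostic within clusters:*

$$
E(L_1-L_2)(L_1-L_2)^\top\succeq bI,\qquad \big\|E(L_1-L_2)\{Y_1(0)-Y_2(0)\}\big\|\ge b .
$$

*(b) The link is logit and all fitted risks on $\Theta$ are below $1/2$. The trial is a two-group trial with binary outcomes in which $q_x\ge b$, $p_{a1}-p_{a0}\ge b$, $\Delta_0\ne0$ and $0\le\Delta_1/\Delta_0\le1$.*

*Such roots exist in two-group trials. For either link, fix $q_1$ and $0<p_{00}<p_{01}<1/2$. Let $\Theta$ contain a neighborhood of the coefficients that fit these risks in both arms. There is an $\varepsilon>0$, not depending on $n$, such that for all large $n$ every such trial with binary outcomes, condition (4) and $|\Delta_x|\le\varepsilon$ has a root in $\Theta$.*

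Part (a) places no model on the control outcomes. With a constant additive effect, positive correlation and a prognostic covariate, reversal is therefore the rule in large clusters.

For the logit link with general covariates, and for any other canonical link, the same formula holds to first order in the effect. Suppose that $\operatorname{var}(L_1)$ is nonsingular, that $E\{Y_j(0)\mid L\}=h(\alpha+\beta^\top L_j)$, and that the control residuals satisfy $Ee_1e_2/Ee_1^2=\rho\in(0,1)$. Consider effects

$$
E\{Y_j(1)-Y_j(0)\mid L\}=t\,d_j,\qquad t\downarrow0,\tag{5}
$$

with $d_j$ bounded. Assume that the conditional second moments of $Y(1)$ and $Y(0)$ given $L$ differ by $O(t)$ uniformly. This is automatic for bounded outcomes and monotone effects.

**Theorem 3.** *For small $t$ there is a nonsingular root, unique near the true parameter at $t=0$. Evaluate $\sigma,\omega,D,H,K$ at $t=0$.*

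*(a) We have $\Delta^*=tE(\omega_jd_j)/(1+DK)+o(t)$. A small constant effect is therefore reversed if $DH>1$ and preserved if $DH<1$.*

*(b) Enlarge $U_j$ by any finite set of bounded functions of $(A,L_j)$. Suppose the cluster consists of the first $n$ terms of an exchangeable sequence, and that*

$$
\Sigma=E(\sigma_1U_1-\sigma_2U_2)(\sigma_1U_1-\sigma_2U_2)^\top
$$

*is nonsingular. Take $d_j=\sigma_j-\varepsilon\sigma_j^2$, with $\varepsilon>0$ small enough that $d_j>0$. Then g-computation from the enlarged model satisfies*

$$
\lim_{n\to\infty}\lim_{t\downarrow0}\Delta^*/t=-\varepsilon E\sigma_1^2<0 .
$$

For example, take the logit or log link and a scalar continuous covariate that is independent across individuals, with $\beta\ne0$. Then $\Sigma$ is nonsingular for arm-specific polynomials of any degree, because $1/\sigma_j$ is not a polynomial in $L_j$.

**Remark 2.** Independence GEE is consistent in all these trials (Wang et al., 2024a, Theorem 1). A discrepancy between independence and exchangeable estimates therefore need not indicate informative cluster size.

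## 4 Sign-robust working models

### 4.1 Generalized estimating equations

We now allow any link and any working covariance that is specified pair by pair:

$$
V_{jj}=v(\eta_j),\qquad V_{jl}=c(\eta_j,\eta_l)\quad(j\ne l).
$$

The function $c$ is symmetric with $c(x,x)>0$, and $V$ is positive definite for every $n$ and $\eta$. We assume that the Pearson residual $\{y-h(x)\}/v(x)^{1/2}$ is strictly decreasing in $x$ for every possible outcome $y$. This holds for the Gaussian, Bernoulli, Poisson, negative binomial and gamma variance functions.

**Theorem 4.** *Fix $(h,v,c)$, subject to the regularity conditions in the Supplementary Material.*

*(a) The weights in (2) are nonnegative for every $n$ and $\eta$ if and only if*

$$
c(x,x')=\tau^2h'(x)h'(x')\quad\text{for a constant }\tau^2>0.\tag{6}
$$

*If (6) fails, some ideal trial with a monotone effect and $\Delta>0$ has a nonsingular root with $\beta_A<0$.*

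*(b) The GEE is sign-robust if and only if $h'/v^{1/2}$ is constant and $c(x,x')=\rho\{v(x)v(x')\}^{1/2}$ for a constant $\rho$.*

*(c) Exchangeable GEE with $\rho$ and $\phi$ estimated is sign-robust if and only if $h'/v^{1/2}$ is constant. Otherwise it fails in an ideal trial.*

Condition (6) is the covariance obtained by linearizing a random intercept, as in marginal quasi-likelihood (Breslow and Clayton, 1993). The proof of (a) was suggested by the negative weights that smooth covariance functions produce in kriging (Chilès and Delfiner, 2012).

A link for which $h'/v^{1/2}$ is constant is variance-stabilizing. It is the arcsine link $h(x)=\sin^2x$ for the Bernoulli variance, the square-root link for the Poisson variance, and the log link for the gamma variance. A canonical link has $h'=v$, so it is variance-stabilizing only when $v$ is constant. Among exchangeable GEEs with canonical links and unrestricted individual-level covariates, the identity-link condition of Wang et al. (2024a) is therefore necessary even for the sign.

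**Remark 3.** A canonical link can be kept if the covariance may depend on the whole cluster. With $v=(v(\eta_1),\dots,v(\eta_n))^\top$, let

$$
V^\dagger=(1-\rho)\operatorname{diag}(v)+n\rho\,vv^\top\Big/\sum_jv(\eta_j).
$$

This matrix is positive definite for the same $\rho$ as the exchangeable one, and equals it when the variances are equal. Since $V^\dagger\mathbf 1=\{1+(n-1)\rho\}v$, all weights in (2) equal $1/\{1+(n-1)\rho\}$. As in the identity-link proof of Wang et al. (2024a), Assumption 3 then gives $Eh(\alpha_a+\beta^\top L_1)=EY_1(a)$. Hence $\Delta^*=\Delta$ at every root.

### 4.2 Generalized linear mixed models and other likelihoods

A misspecified random-intercept distribution is usually considered harmless when the true effect is zero (Neuhaus et al., 1992; McCulloch and Neuhaus, 2011). This protection is lost when treatment affects the sample size.

Consider any working likelihood $p_n(y\mid\eta;\gamma)$, with $n\ge1$ and $\eta\in\mathbb R^n$, for outcomes in a countable set containing $0$. We require it to be symmetric in individuals and *compatible*, meaning that summing $p_{n+1}$ over the last outcome gives $p_n$. The function $\psi$ is its score.

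**Theorem 5.** *Suppose the regularity conditions in the Supplementary Material hold at some value of $\gamma$. Suppose also that, at this value,*

$$
\lim_{x\to-\infty}p_1(0\mid x)=1,\qquad p_2(0,0\mid x_0,x_0)\ne p_1(0\mid x_0)^2\quad\text{for some }x_0.\tag{7}
$$

*Then maximum likelihood is not sign-robust. Some trial satisfying Assumptions 1–3, with constant $N$ and $Y(1)=Y(0)$, has a nonsingular root with $\beta_A\ne0$. This root is a strict local maximizer of the expected log-likelihood.*

In a random-intercept model, the two sides of the second condition in (7) differ by the variance of the conditional probability of a zero. The theorem therefore covers logistic, probit, ordinal, Poisson and negative binomial models with any nondegenerate random-intercept distribution, subject to regularity. In the trial it constructs, treatment changes no outcome and every sample is a simple random sample. The Wald test based on this root nevertheless rejects with probability tending to one.

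## 5 Numerical illustration

Consider a two-group trial with $q_x=\pi_a=1/2$, control risks $(0.07,0.22)$ and treated risks $(0.03,0.18)$. The true risk difference is $-0.04$ and the true risk ratio is $0.72$. We take the limiting working correlation to be $0.05$, so that $D=n/19$.

For the log link, equation (11) below shows that the fitted risks, pooled over arms, equal the true pooled risks $(0.05,0.20)$. Hence $H=1/8$ and $K=1/10$, and (1) gives the limit exactly. The logit entries are numerical solutions of (11).

**Table 1.** Large-sample limits of covariate-adjusted GEE when $\Delta=-0.040$.

| Cluster size $n$ | $D$ | Log link: $\Delta^*$ | Risk ratio | Logit link: $\Delta^*$ | Odds ratio $e^{\beta_A}$ |
|---|---:|---:|---:|---:|---:|
| Any, with independence | 0 | −0.040 | 0.72 | −0.040 | 0.68 |
| 38 | 2 | −0.025 | 0.82 | −0.028 | 0.76 |
| 152 | 8 | 0.000 | 1.00 | −0.006 | 0.95 |
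| 380 | 20 | +0.020 | 1.17 | +0.014 | 1.14 |
| 950 | 50 | +0.035 | 1.33 | +0.030 | 1.35 |
| 1900 | 100 | +0.042 | 1.40 | +0.038 | 1.46 |

At $n=950$, the fitted logistic risks are $(0.0424,0.1744)$ under control and $(0.0563,0.2212)$ under treatment. The fit has nearly exchanged the two arms. The bias is also substantial well below the threshold: at $n=38$, about a third of the effect is lost.

## 6 Concluding remarks

Randomization, equal cluster sizes and full enrollment do not ensure that covariate-adjusted logistic or Poisson GEE points in the right direction. G-computation inherits the sign of the treatment coefficient, and a sandwich variance does not move the point estimate, so neither corrects the problem. The product $DH$ can be estimated from a fitted model and used as a diagnostic. Working independence, the covariance in Remark 3, and the augmented estimators cited in Section 1 avoid the reversal.

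Our results have limits. For the logit link, the statement about every root concerns a binary covariate, and for general covariates we have a first-order result. The counterexamples in Section 4 are local perturbations of a correctly specified model, so they establish failure without measuring its typical size. Theorem 4(a)–(b) holds the working covariance function fixed. How often published trials lie beyond the threshold is an empirical question that we have not studied.

## Supplementary material

### A Regularity conditions

For GEE, the linear predictor ranges over an open interval. There $h$ is three times continuously differentiable with $h'>0$, and $v>0$ and $c$ are twice continuously differentiable. Parameters are restricted so that the linear predictors lie in a compact subset of this interval and the working matrices are positive definite. In Theorem 4, every value of $h$ lies strictly between two possible outcomes.

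For Theorem 5, each $p_n$ is positive and twice continuously differentiable in $(\eta,\gamma)$. The first two derivatives of $\log p_n$ are locally dominated by functions integrable under the working model, and the usual score and information identities hold. For some sample size $n$ and finite set $\mathcal L_0\subset\mathbb R$, the information at $(\alpha_0,\alpha_1,\beta)=(0,0,1)$ and the given $\gamma$ is nonsingular when the $L_j$ are independent and uniform on $\mathcal L_0$.

### B Proofs

#### B.1 Lemmas

**Lemma 1.** *Let $P_t$, $t\ge0$, be trial laws with the same $\pi_a$, and let $\Psi_t=E_t\psi$. Suppose that $\theta_0$ is a nonsingular root of $\Psi_0$, that $\Psi_t\to\Psi_0$ in $C^1$ near $\theta_0$, and that $\Psi_t(\theta_0)=O(t)$. For small $t$, a fixed ball about $\theta_0$ contains exactly one root $\theta_t$. It is nonsingular, and*

$$
\dot\Psi_0(\theta_0)(\theta_t-\theta_0)=-\Psi_t(\theta_0)+o(t).\tag{8}
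$$

*Suppose further that the sampled data are independent of $A$ under $P_0$, and that $\beta_A=0$ at $\theta_0$. Let $\mathcal I$ be minus the derivative of $E_0u$ with respect to a common intercept. Then $\mathcal I\ne0$ and, with $u$ evaluated at $\theta_0$,*

$$
\beta_{A,t}=\frac{E_t(u\mid A=1)-E_t(u\mid A=0)}{\mathcal I}+o(t).\tag{9}
$$

*Proof.* On a small closed ball and for small $t$, the map $\theta\mapsto\theta-\dot\Psi_0(\theta_0)^{-1}\Psi_t(\theta)$ has derivative of norm at most $1/2$. It moves $\theta_0$ by $O(t)$, so it is a contraction of the ball. Its fixed point is a nonsingular root with $\theta_t-\theta_0=O(t)$, and a Taylor expansion gives (8).

Under the further conditions, the first two components of $\Psi_0$ are $\pi_aF(\alpha_a,\beta,\gamma)$ for a single function $F$. If $\mathcal I=0$, the corresponding rows of $\dot\Psi_0(\theta_0)$ are proportional, which contradicts nonsingularity. Divide these two rows of (8) by $\pi_a$ and subtract. The terms in $(\beta,\gamma)$ cancel, leaving (9). ∎

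**Lemma 2.** *Consider a GEE with a constant sample size, $E(U_1U_1^\top)$ nonsingular, and a mean model that is correct given treatment and the sampled covariates. Let the covariance be fixed, or exchangeable with $(\phi,\rho)$ estimated. Then the true coefficients, with the corresponding $(\phi,\rho)$, form a nonsingular root. For an ideal trial with effects as in (5),*

$$
\beta_{A,t}=t\,\frac{E\sum_jw_jd_j}{E\sum_jw_jh'(\eta_j)}+o(t),\tag{10}
$$

*and the denominator is positive.*

*Proof.* Terms that multiply a residual have mean zero. Hence the derivative of the mean equations with respect to $(\phi,\rho)$ vanishes. Their derivative with respect to the coefficients is

$$
-E\{U^\top\operatorname{diag}(h')V^{-1}\operatorname{diag}(h')U\},
$$

where $U$ has rows $U_j^\top$, and this matrix is negative definite. The derivative of the moment equations with respect to $(\phi,\rho)$ is triangular with nonzero diagonal. The full derivative is thus block triangular and invertible.

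The function $\psi$ is a polynomial of degree at most two in $Y$, with smooth bounded coefficients, so Lemma 1 applies to (5). Equations (2) and (9) give (10), with $\mathcal I=E\{h'(\eta)^\top V^{-1}h'(\eta)\}>0$. ∎

**Lemma 3.** *Let $Q$ be an exchangeable law of $(L_j,Y_j)_{j\le N}$, put $Y(1)=Y(0)=Y$, and let $n<N$. Suppose the trial with $M(0)=M(1)=n$ has a nonsingular root with $\beta_A=0$ at which $E_Qu_N\ne0$. Change $M(1)$ to $N$ with probability $t$, independently of all other variables. For small $t>0$, the resulting trial satisfies Assumption 3 and has a nearby nonsingular root with $\beta_A\ne0$.*

*Proof.* The function $\Psi_t$ is affine in $t$, so Lemma 1 applies. The numerator of (9) equals $tE_Qu_N$. ∎

#### B.2 Proof of Theorem 1

For vectors $f$ and $g$,

$$
\overline{fg}-\bar f\bar g=\frac1{2n^2}\sum_{j,l}(f_j-f_l)(g_j-g_l).
$$

Applying this to $(\sigma,1/\sigma)$ and to $(\sigma,\sigma)$ gives

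$$
E\omega_{aj}=1-DH_a,\qquad E(\omega_{aj}\sigma_{aj}^2)=(1+DK_a)E\sigma_{aj}^2 .
$$

Since $0\le K_a<1$ and $D>-1$, we have $1+DK_a>0$.

(a) The intercept equations in (3) are $E[\omega_{aj}\{Y_j(a)-h(\alpha_a+\beta^\top L_j)\}]=0$. For the log link, $\sigma_{aj}=\exp\{(\alpha_a+\beta^\top L_j)/2\}$, so $\omega,H,K$ do not depend on $a$. Also $h(\alpha_a+\beta^\top L_j)=\sigma_{aj}^2$. Therefore

$$
E\{\omega_jY_j(a)\}=(1+DK)\,Eh(\alpha_a+\beta^\top L_j).
$$

Subtracting the two arms proves (a).

(b) The first step applies to either link. Let $\mu_{ax}$ be the fitted means, and set

$$
e_{ax}=\frac{p_{ax}-\mu_{ax}}{\sigma_{ax}},\qquad \bar e_a=\sum_xq_xe_{ax},\qquad g_{ax}=\pi_aq_x\sigma_{ax}\{(1+D)e_{ax}-D\bar e_a\}.
$$

The mean equations are $g_{a0}+g_{a1}=0$ for $a=0,1$ and $g_{01}+g_{11}=0$. Equivalently, $g_{ax}=(-1)^{a+x}g$ for some scalar $g$.

The map from $(e_{ax})$ to $(g_{ax})$ is invertible, because $\bar e_a=\sum_xg_{ax}/(\pi_a\sigma_{ax})$ and $1+D>0$. Invert it and use $\omega_{a,1-x}=1+Dq_x(1-\sigma_{ax}/\sigma_{a,1-x})$. The mean equations then hold if and only if, for some $g$,

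$$
p_{ax}=\mu_{ax}+(-1)^{a+x}\frac{g}{\pi_aq_x}\,\frac{\omega_{a,1-x}}{1+D}\qquad(a,x=0,1).\tag{11}
$$

Subtracting the arms gives

$$
\Delta_x-(\mu_{1x}-\mu_{0x})=\frac{(-1)^{1+x}g\,W_{1-x}}{(1+D)\pi_0\pi_1q_0q_1}.
$$

Multiplying by $W_x$ and summing over $x$ eliminates $g$, so $\sum_xW_x\Delta_x=\sum_xW_x(\mu_{1x}-\mu_{0x})$.

For the logit link, $\mu=\sigma e^{\eta/2}$ and $1-\mu=\sigma e^{-\eta/2}$. Hence

$$
\mu_{1x}-\mu_{0x}=\mu_{1x}(1-\mu_{0x})-\mu_{0x}(1-\mu_{1x})=2\sigma_{0x}\sigma_{1x}\sinh(\beta_A/2).
$$

For either value of $a$,

$$
\sum_xq_x\omega_{ax}\sigma_{0x}\sigma_{1x}=(1+D)\sum_xq_x\sigma_{0x}\sigma_{1x}-D\bar\sigma_0\bar\sigma_1=J.
$$

This proves the first identity, and the second follows from $E\omega_{aj}=1-DH_a$. If all fitted risks are at most $1/2$, both differences $\sigma_{a1}-\sigma_{a0}$ have the sign of $\beta$, so $J>0$. ∎

#### B.3 Proof of Theorem 2

The positive constants $b_1,b_2,\dots$ and the $O(\cdot)$ bounds depend only on $b$, $\pi_1$ and $\Theta$.

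*Step 1: $D$ is at least of order $n$.* On $\Theta$, the $\sigma_j$ are bounded above and away from zero, and $\phi=Ee_1^2$ is bounded above. By (4),

$$
E\bar e^2\ge E\operatorname{var}(\bar e\mid A,L)\ge b_1 .
$$

The moment equations give $1+(n-1)\rho=nE\bar e^2/\phi\ge b_2n$. Thus $\rho\ge b_2/2$ and $D\ge b_2n/2$ for large $n$. This step does not use the mean equations.

Dividing the $\beta$-equation in (3) by $D$ now gives

$$
E\left(\overline{L\sigma e}-\overline{L\sigma}\;\bar e\right)=O(1/n).\tag{12}
$$

*Step 2: case (a).* The left side of (12) is uniformly Lipschitz in $\beta$ on bounded sets of coefficients. At $\beta=0$ it equals

$$
\frac{n-1}{2n}E(L_1-L_2)(Y_1-Y_2)=\frac{n-1}{2n}E(L_1-L_2)\{Y_1(0)-Y_2(0)\},
$$

because the effect is constant given $L$. Its norm there is at least $b/4$. Hence $\|\beta\|\ge b_3$ at every root when $n$ is large.

The inequality $e^z+e^{-z}-2\ge z^2$ gives

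$$
H\ge\frac{n-1}{8n}E\{\beta^\top(L_1-L_2)\}^2\ge\frac{b\,b_3^2}{16}.
$$

Thus $DH>1$ for large $n$, and Theorem 1(a) gives $\Delta^*\Delta<0$.

*Step 3: case (b).* Equation (12) becomes

$$
q_0q_1\sum_a\pi_a\sigma_{a1}(e_{a1}-e_{a0})=O(1/n).
$$

The mean Pearson residual at risk $p$ is $pe^{-\eta/2}-(1-p)e^{\eta/2}$. It decreases in $\eta$, and its derivative in $p$ is at least $2$. Hence $e_{a1}-e_{a0}\ge2b$ when $\beta\le0$. By uniform continuity, $e_{a1}-e_{a0}\ge b$ when $\beta\le b_4$. Every root therefore has $\beta>b_4$ for large $n$.

On $\Theta$, the derivative $d\log\sigma/d\eta=1/2-\mu$ is bounded away from zero. So $\sigma_{a1}/\sigma_{a0}\ge1+b_5$ and $H_a\ge b_6$. For large $n$ it follows that $W_1>0$ and $W_0+W_1<0$. Consequently

$$
\frac{W_0\Delta_0+W_1\Delta_1}{\Delta_0}\le W_0+W_1<0 .
$$

By Theorem 1(b), $\beta_A$ has the sign of $-\Delta_0$, whereas $\Delta$ has the sign of $\Delta_0$.

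*Step 4: existence.* Put $\lambda=D/(1+D)$, so that $\omega_{ax}/(1+D)=1-\lambda\bar\sigma_a/\sigma_{ax}$. The right side of (11) defines a map $F_\lambda(\alpha_0,\alpha_1,\beta,g)$ into $\mathbb R^4$. It is smooth jointly in its arguments and $\lambda\in[0,1]$, and it does not otherwise depend on $n$.

Consider the point at which $g=0$ and both arms are fitted with the control risks. Write $\sigma_x$ for the common standard deviations there. The first three columns of the derivative of $F_\lambda$ span the kernel of the linear functional

$$
\ell(z)=\sum_{a,x}(-1)^{a+x}z_{ax}/\sigma_x^2 .
$$

On the fourth column, $\ell$ equals

$$
\frac1{\pi_0\pi_1}\left\{(1-\lambda)\sum_x\frac1{q_x\sigma_x^2}+\lambda\left(\frac1{\sigma_0}-\frac1{\sigma_1}\right)^2\right\}.
$$

This is bounded away from zero on $[0,1]$, because $\sigma_0\ne\sigma_1$. The inverse function theorem therefore applies uniformly in $\lambda$. For some $\varepsilon>0$ and all $|\Delta_x|\le\varepsilon$, it gives a solution of (11) that is continuous in $\lambda\in[0,1]$, lies in $\Theta$, and has fitted risks in $(0,1)$.

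Let $\rho(\lambda)=Ee_1e_2/Ee_1^2$ at this solution. Step 1 gives $\rho(\lambda)>0$ for large $n$. If $\rho(\lambda)=1$, all residuals in a cluster would be equal almost surely. The sign of a residual determines the binary outcome, so this would force $p_{00}=p_{01}$. Hence $\rho(\lambda)<1$.

The continuous map $\lambda\mapsto n\rho(\lambda)/\{1+(n-1)\rho(\lambda)\}$ thus sends $[0,1]$ into $(0,1)$. It has a fixed point, and this gives a root of (3). ∎

#### B.4 Proof of Theorem 3

Existence and local uniqueness follow from Lemmas 1 and 2. The arguments for nonsingularity and for (8) apply unchanged to an enlarged $U$.

(a) Here $w_j=\omega_j/\{1+(n-1)\rho\}$ and $h'(\eta_j)=\sigma_j^2$. By (10),

$$
\beta_{A,t}=\frac{tE(\omega_jd_j)}{(1+DK)E\sigma_j^2}+o(t).
$$

The claim follows because $\Delta^*=\beta_{A,t}\{E\sigma_j^2+o(1)\}$.

(b) The derivative of the mean equations in (3) with respect to the coefficients is $-B_n$, where

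$$
B_n=E(\sigma_1^2U_1U_1^\top)+D\,\frac{n-1}{2n}\,\Sigma .
$$

Neither $\rho$ nor $\Sigma$ depends on $n$, so $\|B_n^{-1}\|=O(1/n)$.

Let $T_n(d)$ be the first expression in (3) with $e_j$ replaced by $Ad_j/\sigma_j$. It is linear in $d$. By (8), the coefficients change by $tB_n^{-1}T_n(d)+o(t)$.

For $d_j=\sigma_j^2$, the vector $T_n(d)$ is the column of $B_n$ that corresponds to $\alpha_1$. For $d_j=\sigma_j$, the term that multiplies $D$ vanishes, and $T_n(d)=E(A\sigma_1U_1)$ does not depend on $n$. Hence $B_n^{-1}T_n(\sigma-\varepsilon\sigma^2)$ tends to $-\varepsilon$ times the unit vector for $\alpha_1$. Finally, the gradient of $\Delta^*$ does not depend on $n$, and $\partial\Delta^*/\partial\alpha_1=E\sigma_1^2$. ∎

#### B.5 Proof of Theorem 4

Define

$$
\tilde c(x,y)=\frac{c(x,y)}{h'(x)h'(y)},\qquad \delta(x)=\frac{v(x)-c(x,x)}{h'(x)^2},\qquad \tilde w_j=h'(\eta_j)w_j .
$$

Positive definiteness at $n=2$ gives $\delta>0$. The equation $Vw=h'(\eta)$ becomes

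$$
\delta(\eta_j)\tilde w_j+\sum_{l=1}^n\tilde c(\eta_j,\eta_l)\tilde w_l=1 .
$$

*Part (a), sufficiency.* If $\tilde c\equiv\tau^2$, then

$$
\tilde w_j=\frac{1/\delta(\eta_j)}{1+\tau^2\sum_l1/\delta(\eta_l)}>0.\tag{13}
$$

*Part (a), necessity.* Suppose that all weights are nonnegative. Place one individual at $x$ and $k$ individuals at each of $y_1,\dots,y_s$. Let $C=\{\tilde c(y_i,y_l)\}_{i,l\le s}$. By block inversion and positivity of the Schur complement, the weight of the individual at $x$ has the sign of

$$
1-\{\tilde c(x,y_1),\dots,\tilde c(x,y_s)\}\left[C+k^{-1}\operatorname{diag}\{\delta(y_i)\}\right]^{-1}\mathbf 1 .\tag{14}
$$

Take $s=1$ and let $k\to\infty$. This gives $\tilde c(x,y)\le\tilde c(y,y)$ for all $x,y$. Hence $\partial_1\tilde c(y,y)=0$, and by symmetry $\tilde c(y,y)$ is a constant $\tau^2>0$.

The function $G=\tau^2-\tilde c$ is nonnegative, and it vanishes on the diagonal together with its gradient. So $G(x,y)=O\{(x-y)^2\}$ uniformly on compact sets.

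Next take $s=2$, with points $y,z$ such that $0<G(y,z)<2\tau^2$. Then $C$ is invertible and $C\mathbf 1=\{\tau^2+\tilde c(y,z)\}\mathbf 1$, where the factor in braces is positive. Letting $k\to\infty$ in (14) gives

$$
G(y,z)\le G(y,x)+G(x,z)\quad\text{for all }x.\tag{15}
$$

This is trivial if $G(y,z)=0$, so it holds whenever $G(y,z)<2\tau^2$.

On a sufficiently short interval, (15) holds for all triples. Splitting $[y,z]$ into $k$ equal parts gives $G(y,z)\le k\cdot O(k^{-2})\to0$. Thus $G$ vanishes near the diagonal.

For fixed $y$, the set $\{x:G(y,x)=0\}$ is nonempty and closed. It is also open: if $G(y,x)=0$ and $z$ is close to $x$, then $G(y,z)<2\tau^2$ and $G(x,z)=0$, so (15) gives $G(y,z)=0$. By connectedness $G\equiv0$, which is (6).

*Part (a), reversal.* Suppose some weight is negative at $\eta$. Let the $L_j$ be independent and uniform on a finite set of at least two points that contains the entries of $\eta$. Put $d_j=1\{w_j(L)<0\}$.

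Choose possible outcomes $y_-<y_+$ that strictly bracket every $h(L_j)$. With independent uniform variables $\xi_j$, let $Y_j(a)=y_+$ if

$$
\xi_j\le\frac{h(L_j)+a\,t\,d_j-y_-}{y_+-y_-},
$$

and let $Y_j(a)=y_-$ otherwise. For small $t>0$, the effect is monotone, $\Delta>0$, and (5) holds. At $t=0$ the true coefficients are $(0,0,1)$. Equation (10) gives $\beta_{A,t}<0$.

*Part (b), necessity.* By (a), sign-robustness implies (6). Suppose $\delta(x)\ne\delta(x')$ for some $x,x'$. Fix any $n\ge2$ and put $N=n+1$. Let the $L_j$ be independent and uniform on $\{x,x'\}$, and set $\chi(x)=1$ and $\chi(x')=-1$.

Let $Q$ have conditionally independent two-valued outcomes with

$$
E(Y_j\mid L)=h(L_j)+\varepsilon\,1\{L_j=x\}\prod_{l\ne j}\chi(L_l),
$$

where $\varepsilon\ne0$ is small. In a sample of size $n$, the factor belonging to the unsampled individual averages to zero. The mean model is therefore correct for such samples, and $(0,0,1)$ is a nonsingular root by Lemma 2.

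By (13) and the identity $1/z=\int_0^\infty e^{-sz}\,ds$, the expectation $E_Qu_N$ is a nonzero multiple of

$$
\int_0^\infty e^{-s\{1+\tau^2/\delta(x)\}}\left\{e^{-s\tau^2/\delta(x)}-e^{-s\tau^2/\delta(x')}\right\}^n ds .
$$

The integrand has constant nonzero sign for $s>0$. Lemma 3 then contradicts sign-robustness.

Hence $\delta$ is constant. It follows that $v=(\delta+\tau^2)h'^2$ and $c(x,x')=\rho\{v(x)v(x')\}^{1/2}$, with $\rho=\tau^2/(\delta+\tau^2)$.

*Parts (b) and (c), sufficiency.* If $h'=\kappa v^{1/2}$ and the correlation is exchangeable, then $u_n=\kappa\sum_je_j/\{1+(n-1)\rho\}$. Write $e(y,\eta)$ for the Pearson residual. By Assumption 3,

$$
E(u\mid A=a)=\kappa\,E\left[\frac{M(a)}{1+\{M(a)-1\}\rho}\right]E\,e\{Y_1(a),\alpha_a+\beta^\top L_1\}.
$$

The first expectation is positive for every admissible $\rho$. The second therefore vanishes in both arms at every root.

The residual is strictly increasing in $y$ and strictly decreasing in $\eta$. Suppose $Y_1(1)\ge Y_1(0)$ and $\Delta>0$. If $\alpha_1\le\alpha_0$, the mean residual in the treated arm would be strictly larger than in the control arm, which is a contradiction. So $\beta_A>0$. The case $\Delta<0$ is symmetric. If the effect is monotone and $\Delta=0$, then $Y_1(1)=Y_1(0)$ almost surely, and strict monotonicity gives $\alpha_1=\alpha_0$.

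*Part (c), necessity.* Write $\kappa=h'/v^{1/2}$, and suppose $\kappa(x)<\kappa(x')$. Let the $L_j$ be independent and uniform on $\{x,x'\}$, and let $B$ be an independent symmetric random sign shared by the cluster.

Given $(L,B)$, take independent two-valued control outcomes with means $h(L_j)+\varepsilon Bv(L_j)^{1/2}$, for a small $\varepsilon>0$. The mean model is correct, and $\rho=\varepsilon^2/\phi\in(0,1)$ does not depend on $n$.

The weight $w_j$ has the sign of $\kappa(L_j)-\bar\kappa D/(1+D)$. For large $n$, it is negative when one individual is at $x$ and the others are at $x'$. Add $t\,1\{w_j(L)<0\}$ to the treated means, using the monotone coupling from part (a). Then $\Delta>0$, while (10) gives $\beta_{A,t}<0$. ∎

#### B.6 Proof of Theorem 5

Let $n$ and $\mathcal L_0$ be as in Section A. For $N>n$ and real $x,x'$, let $\eta^{(k)}\in\mathbb R^N$ have $k$ entries equal to $x$ and the rest equal to $x'$. Define

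$$
\Phi_N(x,x')=\sum_{k=0}^N(-1)^{N-k}\binom Nk\log p_N(0,\dots,0\mid\eta^{(k)}).
$$

*Step 1: $(\partial_x+\partial_{x'})\Phi_N(x,x')\ne0$ for some $N>n$ and some $x,x'$.* Suppose not. Then $\Phi_N(x+s,x'+s)$ is constant in $s$. By (7), compatibility and the union bound, every probability in its definition tends to one as $s\to-\infty$. Hence $\Phi_N\equiv0$ for all $N>n$.

Put $a_k=\log p_k(0,\dots,0\mid x_0,\dots,x_0)$, with $a_0=0$. At $x=x_0$, compatibility gives

$$
0\le e^{a_k}-p_N(0,\dots,0\mid\eta^{(k)})\le(N-k)\{1-p_1(0\mid x')\}.
$$

Letting $x'\to-\infty$ yields

$$
\sum_{k=0}^N(-1)^{N-k}\binom Nka_k=0\qquad\text{for every }N>n.
$$

By Newton's forward-difference formula, $a_k$ is a polynomial in $k$.

Symmetry and compatibility define an infinite exchangeable sequence of outcomes with all linear predictors equal to $x_0$. By de Finetti's theorem, $e^{a_k}=EZ^k$ for a random variable $Z\in[0,1]$. Jensen's inequality gives $ka_1\le a_k\le0$, so the polynomial has degree at most one. Hence $a_2=2a_1$, which contradicts (7).

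*Step 2: construction of the trial.* Take $N,x,x'$ from Step 1. They satisfy $x\ne x'$, because $\Phi_N$ vanishes on the diagonal. Under $P$, let $L_1,\dots,L_N$ be independent and uniform on $\mathcal L_0\cup\{x,x'\}$, and let $Y$ given $L$ follow $p_N(\cdot\mid L)$.

Writing $\delta_{(x,0)}$ for the point mass at covariate $x$ and outcome $0$, put

$$
Q=P+\varepsilon\{\delta_{(x,0)}-\delta_{(x',0)}\}^{\otimes N}.
$$

The added signed measure is exchangeable and is supported on finitely many atoms of $P$. All its proper marginals vanish. For small $\varepsilon\ne0$, the measure $Q$ is therefore an exchangeable probability law with the same $n$-individual marginal as $P$.

The working model is thus correct for samples of size $n$. Its information dominates a positive multiple of the information for $\mathcal L_0$. So $(0,0,1,\gamma)$ is a nonsingular root with negative definite Hessian.

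Since $u_N=\sum_j\partial_{\eta_j}\log p_N$ and $E_Pu_N=0$,

$$
E_Qu_N=\varepsilon(\partial_x+\partial_{x'})\Phi_N(x,x')\ne0 .
$$

Lemma 3 gives the required trial. The Hessian remains negative definite for small $t$, so the root is a strict local maximizer. ∎
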